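# Orthogonal versus Overcomplete Dictionaries: Global Minimizers of Norm-Constrained ℓ1 Dictionary Learning for Gaussian Mixtures with a Common Eigenbasis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionaries are made overcomplete in the expectation that they will represent signals more sparsely than an orthogonal transform. This paper tests that expectation for the ℓ1 objective with a bound on the Frobenius norm of the dictionary. The source is a mixture of centered Gaussians in $\mathbb R^d$ with a common eigenbasis, called a Karhunen–Loève (KL) basis. It has a finite first moment and is not confined to a hyperplane. The Bernoulli–Gaussian model in an orthonormal basis is an example at every sparsity level. For exact representations, and for all penalties below a threshold which does not depend on the number of atoms allowed, every global minimizer of the expected objective has exactly $d$ non-zero atoms, and they form a weighted KL basis. For an arbitrary penalty, no dictionary saves more than one ninth of the cost of the best weighted KL basis. When the spectral norm is bounded instead, the KL basis is exactly optimal for every penalty. The proofs rest on a sharp lower bound for the expected ℓ1 cost of a Gaussian vector in an arbitrary dictionary.**

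***Index Terms*—Dictionary Learning, Sparse Approximation, Karhunen–Loève Basis, Global Optimality, Dictionary Size, Surrogate Functions**

## I. Introduction

An orthogonal transform gives a signal one set of coefficients. An overcomplete dictionary gives it many, from which a sparse one can be selected. Given training signals $Y\in\mathbb R^{d\times L}$, Yaghoobi, Blumensath and Davies [1] learn a dictionary $D\in\mathbb R^{d\times N}$ by applying the majorization method to

$$\min_{D,X}\ \|Y-DX\|_F^2+\lambda\sum_{j,l}|X_{jl}|\quad\text{s.t.}\quad D\in\mathscr D. \tag{1}$$

One of their admissible sets $\mathscr D$ is a ball in the Frobenius norm. With this choice all dictionaries share one budget, whatever their size. The budget can be spent on a few long atoms or on many short ones, so (1) itself decides how redundant the dictionary should be.

The experiments in [1] ask whether learning finds the generating atoms, whether it finds their number when $N$ is too large, and whether the result improves on an orthogonal transform. The analysis there concerns fixed points of the algorithm and does not answer these questions. An obstacle is that for $N>d$ the cost of a signal has no closed form, while the competing dictionaries may have any size and any coherence.

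This paper studies the three questions at the level of global minimizers, for sources whose coefficients in some orthonormal basis are independent Gaussians conditionally on their variances. The variances may be dependent and may vanish. No bound on the number of non-zero coefficients is assumed.

### *Contributions of the paper*

The basic result is a sharp inequality. If $D$ has rank $d$ and $y\sim\mathcal N(0,\Sigma)$, then

$$\mathbb E\min_{Dx=y}\|x\|_1\ \ge\ \sqrt{2/\pi}\ \big\|(DD^T)^{-1/2}\Sigma^{1/2}\big\|_*, \tag{2}$$

where $\|\cdot\|_*$ is the sum of the singular values. The number of atoms does not appear on the right. For the sources just described, assumed integrable and not confined to a hyperplane, the method behind (2) gives the following for every $N\ge d$.

- Under the Frobenius constraint, every global minimizer of the expected objective is a weighted KL basis padded with zero columns. This holds for exact representations, where the weights are explicit and the size penalty of [1] may be added (Theorem III.2). It also holds for all sufficiently small $\lambda>0$ (Theorem III.4).
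- For every $\lambda$, any dictionary can be replaced by a weighted KL basis with the same Frobenius norm and at most $9/8$ times its expected cost (Theorem III.3).
- Under a spectral norm constraint, and in particular among tight frames with a given frame bound, the KL basis is exactly optimal for every $\lambda$ (Corollary III.1).
- For large $L$ and small $\lambda$, the global minimizers of (1) on the Frobenius ball have exactly $d$ non-zero atoms. For exact representations of Bernoulli–Gaussian data, with any activation probability in $(0,1)$, their directions are exactly the generating ones (Theorem III.5).

The thresholds on $\lambda$ and $L$ are independent of $N$, but they come from compactness and are not explicit. We do not prove exact optimality under the Frobenius constraint for all $\lambda$, nor that an algorithm reaches the global minimum.

### *Organization of the paper*

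Section II formulates the problem and reviews earlier results. Section III introduces a family of surrogate functions and applies it to the two admissible sets. Section IV gives examples which show the role of the assumptions. After the conclusions, Appendix A proves a scalar estimate and Appendix B studies the minimizers for small $\lambda$ and large $L$.

### *Notation*

The columns (atoms) of $D$ are $d_j$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the positive semidefinite order. The letter $g$ denotes a standard normal variable, and $\beta=\mathbb E|g|=\sqrt{2/\pi}$. A tight frame is a matrix $Q$ with $QQ^T=I$. Its atoms have norm at most one, and an atom of norm one is orthogonal to all the others. Throughout, $\mu=\lambda/2$ and $N\ge d$.

## II. The Dictionary Learning Problem

### A. Sparse Approximation

After division by $\lambda$, the cost of one signal in (1) is

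$$f_\mu(D,y)=\min_x\ \|x\|_1+\frac{\|y-Dx\|^2}{2\mu}=\sup_{\|D^Tu\|_\infty\le1}\ \langle u,y\rangle-\frac\mu2\|u\|^2, \tag{3}$$

where the second form is the convex dual. Exact representation is the case $\mu=0$, namely $f_0(D,y)=\min\{\|x\|_1:Dx=y\}$, with value $+\infty$ if there is no solution. The function $f_\mu$ is convex in $y$, is non-increasing in $\mu$, and satisfies

$$f_\mu(sD,y)=s^{-1}f_{\mu/s}(D,y),\qquad s>0. \tag{4}$$

In one dimension it reduces to the Huber function

$$h_a(z)=f_a(1,z)=\max_{|v|\le1}\ vz-\tfrac a2v^2,\qquad h_0(z)=|z|.$$

### B. Admissible Sets and Sources

We minimize $\Phi_\mu(D)=\mathbb E f_\mu(D,y)$ over one of the convex sets

$$\mathscr D_F=\{D:\|D\|_F^2\le c_F\},\qquad \mathscr D_S=\{D:\|D\|\le1\}.$$

The first is the set used in [1], and relaxes the constraint of [2]. On the second, a single majorization constant suffices for the coefficient update of [1]. Other radii for it reduce to this one by (4). Minimizers exist because $\Phi_\mu$ is lower semicontinuous.

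***Definition* II.1.** A *Gaussian mixture* is a random vector $y$ which has law $\mathcal N(0,\Sigma)$ conditionally on a random matrix $\Sigma\succeq0$. We always assume that $M=\mathbb E\,\Sigma^{1/2}$ is finite and positive definite. Equivalently, $\mathbb E\|y\|<\infty$ and $y$ is not confined to a hyperplane.

***Definition* II.2.** A *KL basis* is a fixed orthogonal matrix $U=[u_1,\dots,u_d]$ such that $\Sigma=U\,\mathrm{diag}(\sigma_i^2)\,U^T$ almost surely, with random $\sigma_i\ge0$. A mixture which has a KL basis is *diagonalizable*, and we then put $m_i=\mathbb E\sigma_i$. A *KL dictionary* has exactly $d$ non-zero atoms, which are multiples of the $d$ vectors of a KL basis.

The KL basis is unique up to order and signs, unless $\sigma_i=\sigma_j$ almost surely for some $i\ne j$. In that case rotations of the corresponding plane leave the source unchanged.

Every non-degenerate centered Gaussian vector is a diagonalizable mixture. So is $y=Ux$ when $x$ has independent Laplace or Bernoulli–Gaussian entries, or independent Gaussian entries on a uniformly random support of fixed size. Mixtures of circularly stationary Gaussian signals are also covered, with the real Fourier basis as $U$.

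### C. Previous Results

Most guarantees for the ℓ1 criterion are local and use a column-norm constraint [3]–[6]. For square dictionaries, Wang, Wu and Yu [7] give conditions under which the generating dictionary is the only sharp local minimum. Hu and Huang [8] and Sun and Huang [9] prove global identifiability for objectives with a volume term, using a dictionary of the correct size. Oversized dictionaries are analyzed in [10], where the true atoms are extracted from the learnt ones afterwards. Algorithms which adapt the size are given in [1], [11]. Optimal dictionaries for the squared ℓ2 cost, where the coding step is linear, are characterized in [12].

The KL basis is optimal among orthogonal transforms for the transform coding of Gaussian vectors [13]. Mallat and Zeitouni [14] conjectured the same for nonlinear approximation, and Litvak and Tikhomirov [15] proved this up to a constant. These works compare orthonormal bases only. For a square $D$, (2) is also elementary: the sum of the row norms of $D^{-1}\Sigma^{1/2}$ is at least its nuclear norm. The difficulty lies in the case $N>d$.

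Geometrically, (2) bounds the mean width of a linear image of a section of the cube. Its closest relatives are Vaaler's volume inequality [16], the quadratic inequality of Ball and Prodromou [17], and the recent theorems of Ivanov on projections of the cross-polytope [18] and of Zwierzyński on the surface area of cube sections [19]. The case $DD^T=\Sigma=I$ is the mean width analogue of [16], and we make no claim of priority for it. Dictionary learning needs arbitrary $D$ and $\Sigma$, the penalized cost, and the cases of equality.

Two ideas in the proof are borrowed. Interpolation along the heat flow has been used for inequalities of Brascamp–Lieb and Brunn–Minkowski type [20], [21]. The way we distribute variance over time is modeled on reverse water-filling [22].

## III. Optimal Dictionaries by a Surrogate Method

### A. A Family of Surrogate Functions

We smooth the penalty on each coefficient, and at the same time remove variance from the signal. At the end of this process the signal and its cost are both zero. A lower bound on the rate at which the cost falls then gives a lower bound on the original cost.

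Fix $a\ge0$, $\nu\ge0$ and $D$ with $\nu I+DD^T\succ0$. For $t\ge0$ let $r_t(z)=\mathbb E\,h_a(z+tg)$ and

$$F_t(y)=\min\Big\{\sum_{j=1}^N\big[r_t(z_j)-r_t(0)\big]+\frac\nu2\|u\|^2:\ Dz+\nu u=y\Big\}. \tag{5}$$

For $t>0$ the function $r_t$ is smooth, even and coercive, and $\partial_tr_t=t\,r_t''$. Moreover $r_t''(z)=a^{-1}\mathbb P(|z+tg|\le a)$ if $a>0$, while $r''_t$ is twice the $\mathcal N(0,t^2)$ density if $a=0$. In both cases

$$0<r_t''(z)\le\kappa_t:=r_t''(0),\qquad\text{with } r_t''(z)=\kappa_t \text{ only at }z=0. \tag{6}$$

Also $t\kappa_t\le\beta$, with equality when $a=0$.

Put $R_t=\nu\kappa_tI+DD^T$. A *schedule* is a piecewise continuous family of symmetric matrices $(C_t)_{t>0}$ which vanishes for large $t$ and satisfies $0\preceq C_t\preceq R_t$.

***Lemma* III.1.** *If $C$ is a schedule and $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\int_0^\infty2tC_t\,dt$, then*

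$$\mathbb EF_0(y)\ \ge\ \int_0^\infty t\kappa_t\,\mathrm{tr}(R_t^{-1}C_t)\,dt.$$

*Proof:* Let $t>0$. The minimizing $z$ in (5) is unique and is characterized by

$$r_t'(z_j)=\langle d_j,u\rangle\ \ (1\le j\le N),\qquad Dz+\nu u=y,$$

where $u$ is the Lagrange multiplier when $\nu=0$. The linearization of this system is invertible, since $\nu I+\sum_jd_jd_j^T/r_t''(z_j)\succ0$. Hence $z$ and $u$ are smooth in $(t,y)$, and $\nabla F_t=u$. Define

$$\alpha_j=\frac{\kappa_t}{r_t''(z_j)}-1\ge0,\qquad b_j=R_t^{-1/2}d_j,\qquad B=\sum_j\alpha_jb_jb_j^T.$$

Differentiating the system in $y$, and using the envelope theorem in $t$, gives

$$\nabla^2F_t=\kappa_tR_t^{-1/2}(I+B)^{-1}R_t^{-1/2},\qquad \partial_tF_t=-t\kappa_t\sum_j\frac{\alpha_j}{1+\alpha_j}. \tag{7}$$

Let $\Pi_t=R_t^{-1/2}C_tR_t^{-1/2}$, so that $0\preceq\Pi_t\preceq I$. We have $\|b_j\|\le1$ because $R_t\succeq d_jd_j^T$, and we have $I+B\succeq I+\alpha_jb_jb_j^T$. Therefore

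$$\begin{aligned}\mathrm{tr}\big[\Pi_tB(I+B)^{-1}\big]&\le\mathrm{tr}\big[B(I+B)^{-1}\big]=\sum_j\alpha_j\,b_j^T(I+B)^{-1}b_j\\&\le\sum_j\frac{\alpha_j\|b_j\|^2}{1+\alpha_j\|b_j\|^2}\le\sum_j\frac{\alpha_j}{1+\alpha_j}.\end{aligned} \tag{8}$$

Let $G_t(y)\ge0$ be the difference between the two ends of (8). By (7),

$$t\,\mathrm{tr}(C_t\nabla^2F_t)-\partial_tF_t=t\kappa_t\,(\mathrm{tr}\,\Pi_t+G_t).$$

Let $y_t\sim\mathcal N\big(0,\int_t^\infty2sC_s\,ds\big)$. The derivatives in (7) are bounded uniformly in $y$ on compact subintervals of $(0,\infty)$. The Gaussian differentiation formula (Itô's formula in reversed time) thus gives, at the continuity points of $C$,

$$-\frac{d}{dt}\mathbb EF_t(y_t)=t\kappa_t\big(\mathrm{tr}\,\Pi_t+\mathbb EG_t(y_t)\big).$$

For large $t$ we have $y_t=0$ and $F_t(0)=0$. Since $0\le r_t-h_a\le t$, we also have $|F_t-F_0|\le Nt$. The function $F_0$ is convex with at most quadratic growth, so $\mathbb EF_t(y_t)\to\mathbb EF_0(y_0)$ as $t\to0$. Integration yields

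$$\mathbb EF_0(y_0)=\int_0^\infty t\kappa_t\big(\mathrm{tr}\,\Pi_t+\mathbb EG_t(y_t)\big)\,dt. \tag{9}$$

Finally, $y$ has the law of $y_0$ plus an independent centered Gaussian vector, so $\mathbb EF_0(y)\ge\mathbb EF_0(y_0)$ by Jensen's inequality. ■

Inequality (8) is what removes the dependence on $N$. The curvature lost by using an atom is repaid by the change in that atom's own penalty.

### B. Constrained Spectral-Norm Dictionaries

***Theorem* III.1.** *Let $Q$ be a tight frame, let $\mu\ge0$, and let $y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is fixed and has eigenvalues $\sigma_i^2$. Then*

$$\mathbb Ef_\mu(Q,y)\ \ge\ \sum_{i=1}^d\mathbb E\,h_\mu(\sigma_ig). \tag{10}$$

*Equality holds if and only if the unit-norm atoms of $Q$ are eigenvectors of $\Sigma$ and their span contains the range of $\Sigma$.*

*Proof:* Take $D=Q$, $a=\mu$ and $\nu=0$ in (5), so that $R_t=I$. For any $x$, the minimum of $\|z-x\|$ subject to $Qz=y$ is $\|y-Qx\|$. Hence $F_0=f_\mu(Q,\cdot)$.

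Let $V_t$ be the span of the eigenvectors with $\sigma_i>t$, and let $C_t$ be the orthogonal projection onto $V_t$. Then $\int2tC_t\,dt=\Sigma$. Since $t\kappa_t=\frac d{dt}r_t(0)$ and $r_0(0)=0$, the bound in Lemma III.1 equals $\sum_ir_{\sigma_i}(0)$. This is (10).

Suppose that equality holds. The law of $y_t$ has support $V_t$, and $G_t$ is continuous. By (9), for almost every $t$, $G_t$ vanishes on all of $V_t$.

Fix such a $t$ and a point $y\in V_t$, with minimizer $z$ in (5). If $z_j\ne0$ then $\alpha_j>0$ by (6). Equality in the last step of (8) then gives $\|q_j\|=1$. Equality in the first step puts the range of $B$ inside $V_t$, so $q_j\in V_t$. Since $y=\sum_jz_jq_j$, the space $V_t$ is spanned by unit-norm atoms.

Each of the finitely many spaces $V_t$ occurs for an interval of values of $t$, so this holds for all of them. The unit-norm atoms are orthonormal, and the stated condition follows. Conversely, under that condition, coding with the unit-norm atoms alone attains the right side of (10). ■

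For $D$ of rank $d$, put $S=(DD^T)^{1/2}$. Then $Q=S^{-1}D$ is a tight frame and $f_0(D,y)=f_0(Q,S^{-1}y)$. Thus (2) follows from (10) with $\mu=0$.

***Corollary* III.1.** *For a diagonalizable Gaussian mixture and every $\mu\ge0$, the minimizers of $\Phi_\mu$ on $\mathscr D_S$ are exactly the KL dictionaries whose non-zero atoms have norm one.*

*Proof:* Extend $D\in\mathscr D_S$ to the tight frame $Q=[D,\ (I-DD^T)^{1/2}]$. Applying (10) conditionally on $\Sigma$ gives $\Phi_\mu(D)\ge\Phi_\mu(Q)\ge\Phi_\mu(U)$ for every KL basis $U$.

Suppose that $D$ is a minimizer. Then the unit-norm atoms of $Q$ are almost surely eigenvectors of $\Sigma$, and their span almost surely contains $y$. They therefore form a KL basis, and the other atoms of $Q$ vanish. If one of them, say $u_i$, were missing from $D$, the cost $h_\mu(\langle u_i,y\rangle)$ would be replaced by $\langle u_i,y\rangle^2/(2\mu)$. This is strictly larger when $|\langle u_i,y\rangle|>\mu$ (infinite if $\mu=0$), an event of positive probability. So they all belong to $D$. ■

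### C. Constrained Frobenius-Norm Dictionaries

*1) Exact Representations:* We include the joint sparsity penalty $\theta\sum_j\|d_j\|$, $\theta\ge0$, which was introduced in [1] to reduce the dictionary size. Consider the auxiliary problem

$$\Phi_*=\min\big\{\beta\,\mathrm{tr}(S^{-1}M)+\theta\,\mathrm{tr}\,S:\ S\succ0,\ \mathrm{tr}\,S^2\le c_F\big\}. \tag{11}$$

Its objective is strictly convex and tends to infinity as $S$ becomes singular. It therefore has a unique solution $S_*$. The Karush–Kuhn–Tucker conditions give

$$\beta M=\theta S_*^2+2\gamma S_*^3 \tag{12}$$

for some $\gamma\ge0$, where $\theta$ and $\gamma$ are not both zero. In particular $S_*$ and $M$ have the same eigenvectors. For $\theta=0$,

$$S_*=\Big(\frac{c_F}{\mathrm{tr}\,M^{2/3}}\Big)^{1/2}M^{1/3},\qquad \Phi_*=\beta\,c_F^{-1/2}\big(\mathrm{tr}\,M^{2/3}\big)^{3/2}=2\gamma c_F. \tag{13}$$

***Theorem* III.2.** *For every Gaussian mixture, every $\theta\ge0$ and every $D\in\mathscr D_F$,*

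$$\Phi_0(D)+\theta\sum_j\|d_j\|\ \ge\ \Phi_*.$$

*Equality holds if and only if the mixture is diagonalizable and the non-zero atoms of $D$ are the columns of $S_*U$ for a KL basis $U$. For $\theta=0$ these atoms have lengths proportional to $m_i^{1/3}$.*

*Proof:* If $D$ has rank less than $d$, then $\Phi_0(D)=\infty$. Otherwise write $D=SQ$ as above. Then $\mathrm{tr}\,S^2\le c_F$ and $\mathrm{tr}\,S=\sum_j\langle q_j,d_j\rangle\le\sum_j\|d_j\|$. With $A=S^{-1}\Sigma^{1/2}$, (2) gives

$$\Phi_0(D)\ge\beta\,\mathbb E\|A\|_*\ge\beta\,\mathbb E\,\mathrm{tr}A=\beta\,\mathrm{tr}(S^{-1}M).$$

This proves the inequality.

Suppose that equality holds. Then $S=S_*$. Also $\|A\|_*=\mathrm{tr}A$ almost surely, so $A$ is symmetric and positive semidefinite, and the conditional covariance of $S^{-1}y$ is $A^2$. By Theorem III.1, the unit-norm atoms of $Q$ are almost surely eigenvectors of $A$, and their span contains $S^{-1}y$. They therefore form an orthonormal basis $U$, and the other atoms vanish.

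The basis $U$ also diagonalizes $\mathbb EA=S_*^{-1}M$, which equals $(\theta S_*+2\gamma S_*^2)/\beta$ by (12). Since $s\mapsto\theta s+2\gamma s^2$ is injective on $(0,\infty)$, it diagonalizes $S_*$, and hence $\Sigma^{1/2}=S_*A$. So $U$ is a KL basis, and the non-zero atoms of $D$ are the columns of $S_*U$.

Conversely, a KL basis $U$ diagonalizes $M$ and $S_*$, say $S_*u_i=\delta_iu_i$. The objective at $S_*U$ is $\sum_i(\beta m_i/\delta_i+\theta\delta_i)=\Phi_*$. ■

For these sources the Frobenius constraint alone selects the correct size. From now on $\theta=0$.

*2) Arbitrary Penalty:* For $\mu>0$ the change of variables $y\mapsto S^{-1}y$ distorts the approximation error. We therefore keep that error as the term with $\nu$ in (5), and choose the schedule by duality.

***Proposition* III.1.** *Let $\mu>0$ and $y\sim\mathcal N(0,\mathrm{diag}(\sigma_i^2))$. Let $D$ be any dictionary, with row norms $\delta_1,\dots,\delta_d$. Then*

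$$\mathbb Ef_\mu(D,y)\ge\beta\sum_i\tau_i,\qquad\text{where }\tau_i\ge0\text{ solves }\ \delta_i^2\tau_i^2+2\beta\mu\tau_i=\sigma_i^2. \tag{14}$$

*Proof:* By continuity we may assume that $\Sigma=\mathrm{diag}(\sigma_i^2)\succ0$. Take $a=0$ and $\nu=\mu$ in (5). Then $F_0=f_\mu(D,\cdot)$, $t\kappa_t=\beta$ and $R_t=(\beta\mu/t)I+DD^T$. For $\Sigma'\succeq0$ define

$$V(\Sigma')=\sup\Big\{\int\mathrm{tr}(R_t^{-1}C_t)\,dt:\ C\text{ a schedule},\ \int2tC_t\,dt\preceq\Sigma'\Big\}.$$

By Lemma III.1, $V$ is finite and $\mathbb Ef_\mu(D,y)\ge\beta V(\Sigma)$. The function $V$ is concave and non-decreasing, so it has a supergradient $\Lambda_0\succeq0$ at the interior point $\Sigma$. Let $\Lambda=\Lambda_0+\epsilon I$ with $\epsilon>0$. The supergradient inequality at $\Sigma'=\int 2tC_t\,dt$ shows that every schedule satisfies

$$V(\Sigma)+\epsilon\,\mathrm{tr}\,\Sigma\ \ge\ \mathrm{tr}(\Lambda\Sigma)+\int\big[\mathrm{tr}(R_t^{-1}C_t)-2t\,\mathrm{tr}(\Lambda C_t)\big]dt. \tag{15}$$

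Define

$$\Gamma=\mathrm{diag}\big(\tau_i\Lambda_{ii}^{1/2}\big),\qquad T=\big(\Lambda^{-1/2}\Gamma^2\Lambda^{-1/2}\big)^{1/2}.$$

Let $P_t$ be the spectral projection of $T$ for $(t,\infty)$, so that $\int P_t\,dt=T$ and $\int2tP_t\,dt=T^2$. With $Z_t=\Lambda^{1/2}R_t\Lambda^{1/2}$, choose

$$C_t=\Lambda^{-1/2}Z_t^{1/2}P_tZ_t^{1/2}\Lambda^{-1/2}.$$

This is a schedule, with $\mathrm{tr}(R_t^{-1}C_t)=\mathrm{tr}P_t$ and $\mathrm{tr}(\Lambda C_t)=\mathrm{tr}(P_tZ_t)$. Since $\Lambda^{1/2}T^2\Lambda^{1/2}=\Gamma^2$, the right side of (15) becomes

$$\mathrm{tr}(\Lambda\Sigma)+\mathrm{tr}\,T-2\beta\mu\,\mathrm{tr}(T\Lambda)-\mathrm{tr}(\Gamma^2DD^T). \tag{16}$$

Jensen's inequality gives $(\Lambda^{-1/2})_{ii}\ge\Lambda_{ii}^{-1/2}$. Hence

$$\mathrm{tr}\,T=\|\Gamma\Lambda^{-1/2}\|_*\ge\mathrm{tr}(\Gamma\Lambda^{-1/2})\ge\sum_i\tau_i.$$

If $l_i$ is the $i$th column of $\Lambda^{1/2}$, then $\|l_i\|=\Lambda_{ii}^{1/2}$ and $\|Tl_i\|=\Gamma_{ii}$. Hence

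$$\mathrm{tr}(T\Lambda)=\sum_i\langle l_i,Tl_i\rangle\le\sum_i\Lambda_{ii}\tau_i.$$

So (16) is at least

$$\sum_i\tau_i+\sum_i\Lambda_{ii}\big(\sigma_i^2-2\beta\mu\tau_i-\delta_i^2\tau_i^2\big)=\sum_i\tau_i.$$

Letting $\epsilon\to0$ completes the proof. ■

***Theorem* III.3.** *Let $y$ be a Gaussian mixture with KL basis $U$. For any dictionary $D$, put $D^\circ=U\,\mathrm{diag}(\|D^Tu_i\|)$. Then $\|D^\circ\|_F=\|D\|_F$, and for every $\mu\ge0$,*

$$\Phi_\mu(D)\ \ge\ \tfrac89\,\Phi_\mu(D^\circ).$$

*For $\mu=0$ the factor $8/9$ can be replaced by $1$.*

*Proof:* The equality of norms holds because $U$ is orthogonal. Use coordinates in which $U=I$, condition on $\Sigma$, and let $\mu>0$. The cost of $D^\circ$ is a sum over coordinates.

If $\delta_i\sigma_i=0$, the $i$th term equals $\beta\tau_i$. Otherwise it is $(\sigma_i/\delta_i)\,\mathbb Eh_a(g)$ with $a=\mu/(\delta_i\sigma_i)$. In that case $\beta\tau_i=(\sigma_i/\delta_i)\,\omega(a)$, where $\omega(a)>0$ solves $\frac\pi2\omega^2+2a\omega=1$. Appendix A shows that $\omega(a)\ge\frac89\mathbb Eh_a(g)$. The claim follows from (14) by averaging over $\Sigma$.

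For $\mu=0$, use $f_0\ge f_\mu$ and let $\mu\to0$ in (14). Then $\beta\tau_i$ tends to the exact representation cost of coordinate $i$ in $D^\circ$. ■

*3) Small Penalty:* For small $\mu$ the orthogonal solution is exactly optimal.

***Theorem* III.4.** *For every diagonalizable Gaussian mixture and every $c_F>0$ there is a $\mu_0>0$ with the following property. For all $0\le\mu\le\mu_0$ and all $N\ge d$, every global minimizer of $\Phi_\mu$ on $\mathscr D_F$ is a KL dictionary.*

The proof is in Appendix B.

### D. Finite Training Sets

Let $y^{(1)},y^{(2)},\dots$ be independent copies of $y$. An *empirical minimizer* is a global minimizer of $\sum_{l\le L}f_\mu(D,y^{(l)})$ on $\mathscr D_F$. For $\mu>0$ it is the dictionary of a global solution of (1).

***Theorem* III.5.** *For a diagonalizable Gaussian mixture, the following statements hold almost surely.*

*(a) For every $\epsilon>0$ there are $L_0$ and $\mu_1>0$ such that, for all $L\ge L_0$, $0\le\mu\le\mu_1$ and $N\ge d$, every empirical minimizer has exactly $d$ non-zero atoms. They lie within $\epsilon$ of the columns of $S_*U$ for some KL basis $U$.*

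*(b) Suppose that $\mathbb P(\sigma_j=0,\ \sigma_i>0)>0$ for all $i\ne j$. Then there is an $L_1$ such that, for $\mu=0$ and all $L\ge L_1$ and $N\ge d$, every empirical minimizer is a KL dictionary.*

The proof is also in Appendix B. Part (b) covers Bernoulli–Gaussian coefficients with any activation probability in $(0,1)$. It also covers Gaussian coefficients on a uniformly random support of any size from $1$ to $d-1$.

## IV. Examples

### A. Column-Norm Constraint

Let $y\sim\mathcal N(0,I)$ and $\mu=0$. An orthonormal basis costs $\beta d$. If unit-norm atoms are added until they fill the sphere, the cost tends to $\mathbb E\|y\|\le\sqrt d$. Redundancy therefore helps under a column-norm constraint, even for white noise.

Theorem III.2 with $c_F=N$ shows that $N$ unit-norm atoms cost at least $\beta d\sqrt{d/N}$. This is the cost of an orthonormal basis scaled to the same Frobenius norm. The whole gain could thus have been obtained by lengthening the original atoms.

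### B. Sources without a Common Eigenbasis

By Kashin's theorem [23], there is an absolute constant $k>0$ such that, for every $d$, some orthogonal matrix $O$ satisfies $\|w\|_1+\|Ow\|_1\ge k\sqrt d\,\|w\|$ for all $w$. Let $y=gv$, where $v$ is an independent uniformly chosen column of $[I,O^T]$. Take $c_F=d$ and $\mu=0$.

The dictionary $[I,O^T]/\sqrt2$ costs at most $\sqrt2\beta$. For a basis $D\in\mathscr D_F$, the rows $w_j$ of $D^{-1}$ satisfy $\sum_j\|w_j\|\ge\sum_j\|d_j\|^{-1}\ge d$, so the cost is at least $\beta k\sqrt d/2$. Without a common eigenbasis, redundancy can therefore gain a factor of order $\sqrt d$.

A small departure from diagonalizability permits only a small gain. Let $U$ be an eigenbasis of $M$, and suppose that $\mathbb E\|\Sigma^{1/2}u_i\|\le(1+\epsilon)\,u_i^TMu_i$ for all $i$. Then $\Phi_0(S_*U)\le(1+\epsilon)\Phi_*$. By Theorem III.2, $S_*U$ is within a factor $1+\epsilon$ of the global minimum.

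### C. Non-Gaussian Coefficients

Independence and symmetry of the coefficients do not suffice. If $y$ is uniform on $\{\pm1\}^2$, the standard basis has exact representation cost $2$, while its rotation by $45^\circ$ has cost $\sqrt2$.

## V. Conclusions

For Gaussian mixtures with a common eigenbasis, norm-constrained ℓ1 dictionary learning returns that basis and discards all spare atoms. We proved this for every penalty under the spectral norm constraint, and for exact representations and small penalties under the Frobenius constraint. For the remaining penalties, overcompleteness saves at most one ninth of the expected objective. A larger saving over all weighted orthogonal bases therefore shows that the source is not of this kind.

Whether the factor $8/9$ can be replaced by $1$ for every penalty remains open, as do explicit values for the thresholds in Theorems III.4 and III.5.

## Appendix A
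## A Scalar Estimate

Let $\eta(a)=\mathbb Eh_a(g)$. The inequality $\omega(a)\ge\frac89\eta(a)$ is equivalent to

$$\frac{32\pi}{81}\,\eta(a)^2+\frac{16}9\,a\,\eta(a)\le1. \tag{17}$$

We have $\eta(0)=\beta$ and, for $a>0$,

$$\eta(a)=\frac{1-\mathbb E(|g|-a)_+^2}{2a}=\frac{1-(1+a^2)\,\mathbb P(|g|>a)+\beta a e^{-a^2/2}}{2a}.$$

For $a\ge2$, the bound $\eta\le1/(2a)$ shows that the left side of (17) is at most $2\pi/81+8/9<1$.

At $a=0,\frac12,1,\frac32,2$, the values of $\eta$ are at most $0.798$, $0.581$, $0.425$, $0.319$ and $0.25$. The function $\eta$ is convex, because $h_a$ is a maximum of affine functions of $a$. It therefore lies below the chords through these values. Substituting a chord in the left side of (17) gives a concave quadratic in $a$, whose maximum is bounded in the table.

| Interval | Chord | Maximum is below |
|---|---|---|
| $[0,\,0.5]$ | $0.798-0.434a$ | $0.94$ |
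| $[0.5,\,1]$ | $0.737-0.312a$ | $0.99$ |
| $[1,\,1.5]$ | $0.637-0.212a$ | $0.999$ |
| $[1.5,\,2]$ | $0.526-0.138a$ | $0.99$ |

This proves (17).

## Appendix B
## Convergence Study of the Minimizers

In this appendix the source is diagonalizable and has law $P$. We first show that minimizers of nearby problems have $d$ atoms. We then show that these atoms are exactly aligned with a KL basis.

### A. The Number of Atoms

***Lemma* B.1.** *Let $P_n\to P$ weakly and with convergence of the first absolute moments. Let $0\le\mu_n\to0$ and $N_n\ge d$. Let $D_n\in\mathbb R^{d\times N_n}$ minimize $J_n(D)=\int f_{\mu_n}(D,y)\,dP_n$ on $\mathscr D_F$. Then $D_n$ has exactly $d$ non-zero atoms for large $n$. Every subsequence has a further subsequence along which they converge to the columns of $S_*U$ for some KL basis $U$.*

*Proof:* The hypothesis is convergence in the Wasserstein distance $W_1$, so integrals of 1-Lipschitz functions converge uniformly. Comparison with a minimizer from Theorem III.2 gives $\limsup J_n(D_n)\le\Phi_*$.

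Let $K_n$ be the convex hull of the atoms of $D_n$ and their negatives. Its inradius is $\rho_n=\min_{\|v\|=1}\|D_n^Tv\|_\infty$, attained at some $v_n$. For $s\le1/\rho_n$, the choice $u=s\,\mathrm{sign}(\langle v_n,y\rangle)\,v_n$ in (3) gives

$$J_n(D_n)\ge s\int|\langle v_n,y\rangle|\,dP_n-\mu_ns^2/2.$$

The integral is bounded away from zero for large $n$, since $M\succ0$. If $\rho_n\to0$ along a subsequence, a large fixed $s$ gives a contradiction. Hence $\rho_n\ge\rho>0$ for large $n$.

By (3), the cost depends on $D_n$ only through $K_n$. An atom of norm less than $\rho$ is interior to $K_n$, so it can be set to zero without changing the cost. If it was non-zero, the remaining atoms can then be multiplied by some $s>1$ within $\mathscr D_F$. This strictly reduces the cost of every signal with a non-zero optimal coefficient vector, and so of every $y$ with $\|y\|>\mu_n/\rho$. Such signals have positive $P_n$-measure for large $n$, which contradicts minimality.

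All non-zero atoms therefore have norm at least $\rho$, and there are at most $c_F/\rho^2$ of them. From any subsequence, extract one along which their number is constant and they converge to the columns of a matrix $D_\infty$. This matrix has no zero column.

The feasible set in (3) lies in the ball of radius $1/\rho$, so $0\le f_0(D_n,y)-f_{\mu_n}(D_n,y)\le\mu_n/(2\rho^2)$. The norms $f_0(D_n,\cdot)$ are the gauges of the convergent bodies $K_n$, so they converge to $f_0(D_\infty,\cdot)$ uniformly on the unit sphere. Thus $\Phi_0(D_\infty)=\lim J_n(D_n)\le\Phi_*$. By Theorem III.2, $D_\infty=S_*U$ for a KL basis $U$, and in particular it has $d$ columns. ■

### B. Proof of Theorem III.4

The case $\mu=0$ is Theorem III.2. If the statement fails, there are positive $\mu_n\to0$ and minimizers $D_n$ which are not KL dictionaries. Apply Lemma B.1 with $P_n=P$, delete the zero atoms and pass to a subsequence. In coordinates given by the limiting KL basis, $D_n\to\mathrm{diag}(\delta_i)$. By (12), $\beta m_i=2\gamma\delta_i^3$.

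Write $i\sim j$ if $\sigma_i=\sigma_j$ almost surely. An orthogonal matrix which is block diagonal for these classes commutes with $\Sigma$. Multiplying $D_n$ on the left by such a matrix preserves minimality, and also the property of not being a KL dictionary. By polar decomposition we can choose these matrices, tending to $I$, so that the diagonal blocks of $W=D_n^{-1}$ are symmetric.

Dropping the index $n$, write

$$W=\Omega+\varepsilon E,\qquad\Omega=\mathrm{diag}(\omega_j),\qquad E_{jj}=0,\qquad\|E\|_F=1. \tag{18}$$

Here $0<\varepsilon\to0$ and $\omega_j\to1/\delta_j$. We may assume that $E\to\bar E$, and then $\bar E_{ij}=\bar E_{ji}$ whenever $i\sim j$. We derive incompatible bounds for

$$\Delta_n=\varepsilon^{-2}\big[\Phi_\mu(W^{-1})-\Phi_\mu(\Omega^{-1})\big].$$

Below, $C$ denotes constants which depend on neither $n$ nor the value of $\sigma$.

*Lower bound.* Condition on $\sigma$. Let $w_j$ be the rows of $W$, and put $a_j=\mu\|w_j\|^2$. The variance of $\langle w_j,y\rangle$ is

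$$s_j^2=\omega_j^2\sigma_j^2+e_j^2,\qquad e_j^2=\varepsilon^2\sum_{i\ne j}E_{ji}^2\sigma_i^2.$$

In (3) choose $u=W^Tv$ with $v_j=h_{a_j}'(\langle w_j,y\rangle)\in[-1,1]$. This gives

$$f_\mu(W^{-1},y)\ge\sum_jh_{a_j}(\langle w_j,y\rangle)-\frac\mu2\sum_{j\ne k}\langle w_j,w_k\rangle v_jv_k. \tag{19}$$

The derivative of $\mathbb Eh_a(sg)$ with respect to $s^2$ is $\mathbb P(s|g|\le a)/(2a)$, which decreases in $s$. Let $p_j$ be its value at $(a_j,s_j)$. Then

$$\frac1{C(s_j+\mu)}\le p_j\le\frac C\mu.$$

We also have $|\partial_ah_a|\le1/2$, $\sum_j(a_j-\mu\omega_j^2)=\mu\varepsilon^2$ and $f_\mu(\Omega^{-1},y)=\sum_jh_{\mu\omega_j^2}(\omega_jy_j)$. The conditional mean of the first sum in (19) is therefore at least

$$\mathbb E[f_\mu(\Omega^{-1},y)\mid\sigma]+\sum_jp_je_j^2-\mu\varepsilon^2/2.$$

For the second sum we use Gebelein's inequality [24]. It states that centered square-integrable functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value.

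For $j\ne k$, the covariance $\sum_iW_{ji}W_{ki}\sigma_i^2$ has absolute value at most $s_je_k+e_js_k$, as is seen by separating the term $i=j$. Each $v_j$ is centered, with $L^2$ norm at most $\min(1,s_j/a_j)\le Cs_j/(s_j+\mu)$. Hence

$$|\mathbb E[v_jv_k\mid\sigma]|\le C\,\frac{s_je_k+e_js_k}{(s_j+\mu)(s_k+\mu)}\le C(p_je_j+p_ke_k).$$

Since $|\langle w_j,w_k\rangle|\le C\varepsilon$ and $p_j\le C/\mu$, the conditional mean of the last term of (19) has absolute value at most

$$C\mu\varepsilon\sum_jp_je_j\le\sqrt\mu\sum_jp_je_j^2+C\sqrt\mu\,\varepsilon^2.$$

Averaging over $\sigma$, we obtain

$$\Delta_n\ge(1-\sqrt\mu)\sum_{i\ne j}E_{ji}^2\,\mathbb E[p_j\sigma_i^2]-C\sqrt\mu.$$

For fixed $\sigma$, $p_j$ tends to $\beta\delta_j/(2\sigma_j)$, which is $+\infty$ if $\sigma_j=0$. With the conventions $0/0=0\cdot\infty=0$, Fatou's lemma gives

$$\liminf\Delta_n\ge\frac\beta2\sum_{i\ne j}\delta_j\bar E_{ji}^2\,\mathbb E\frac{\sigma_i^2}{\sigma_j}. \tag{20}$$

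*Upper bound.* Expand $(\Omega+\varepsilon E)^{-1}$ in $\varepsilon$. Since $E$ has zero diagonal, the squared Frobenius norm has no first-order term:

$$\|W^{-1}\|_F^2=\|\Omega^{-1}\|_F^2+\varepsilon^2b+o(\varepsilon^2),\qquad b=\sum_{i\ne j}\big(\delta_i^2\delta_j^2\bar E_{ij}^2+2\delta_i^3\delta_j\bar E_{ij}\bar E_{ji}\big).$$

Let $s=\|W^{-1}\|_F/\|\Omega^{-1}\|_F=1+\varepsilon^2b/(2c_F)+o(\varepsilon^2)$. The dictionary $s\Omega^{-1}$ is admissible. By (3), $\Phi_\mu(\Omega^{-1})$ is Lipschitz in $\mu$, uniformly in $n$, and it tends to $\Phi_*$. Minimality and (4) give

$$\Phi_\mu(W^{-1})\le\Phi_\mu(s\Omega^{-1})=\Phi_\mu(\Omega^{-1})-(s-1)(\Phi_*+o(1)).$$

By (13), it follows that

$$\limsup\Delta_n\le-\gamma b. \tag{21}$$

*Contradiction.* By (20) and (21), the right side of (20) plus $\gamma b$ is at most zero. We show that it is positive.

The Cauchy–Schwarz inequality gives $\mathbb E[\sigma_i^2/\sigma_j]\ge m_i^2/m_j$, with equality only if $\sigma_i/m_i=\sigma_j/m_j$ almost surely. Put $\xi=\delta_i\bar E_{ji}/\delta_j$ and $\xi'=\delta_j\bar E_{ij}/\delta_i$. Using $\beta m_i=2\gamma\delta_i^3$, the pair $\{i,j\}$ contributes at least

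$$\gamma\big[(\delta_i^4+\delta_j^4)(\xi^2+\xi'^2)+2\delta_i\delta_j(\delta_i^2+\delta_j^2)\,\xi\xi'\big].$$

This form is non-negative, because

$$\delta_i^4+\delta_j^4-\delta_i\delta_j(\delta_i^2+\delta_j^2)=(\delta_i-\delta_j)(\delta_i^3-\delta_j^3)\ge0.$$

It vanishes at $(\xi,\xi')\ne0$ only if $\delta_i=\delta_j$ and $\bar E_{ij}=-\bar E_{ji}\ne0$. In that case $m_i=m_j$ and $i\not\sim j$, so the Cauchy–Schwarz step was strict. Every pair with $(\xi,\xi')\ne0$ therefore makes a positive contribution. Such a pair exists because $\|\bar E\|_F=1$. ■

### C. Proof of Theorem III.5

Almost surely, the empirical measures converge to $P$ weakly and in first absolute moment. If (a) failed on this event, there would be counterexamples with $L\to\infty$ and $\mu\to0$, contrary to Lemma B.1.

Under the hypothesis of (b), the KL basis is unique up to order and signs. Take it as the coordinate basis, and write $\mathbb E_L$ for the empirical mean. Almost surely, $\mathbb E_L[\mathrm{sign}(y_j)\,y_i]\to0$ for $i\ne j$, and

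$$\mathbb E_L\big[\mathbf 1_{\{y_j=0\}}|\langle e,y\rangle|\big]\to\mathbb E\big[\mathbf 1_{\{y_j=0\}}|\langle e,y\rangle|\big]$$

uniformly over unit vectors $e$. The uniformity follows from the law of large numbers on a countable dense set and the Lipschitz bound $\mathbb E_L\|y\|$. By hypothesis the limit is positive on the compact set of unit vectors with $e_j=0$.

Suppose that, along a sequence $L\to\infty$, there are empirical minimizers which are not KL dictionaries. By (a), after deleting zero atoms and changing order and signs, their inverses have the form (18) with $0<\varepsilon\to0$. For each $j$,

$$|(Wy)_j|\ge\omega_j|y_j|+\varepsilon\,\mathrm{sign}(y_j)(Ey)_j+\varepsilon\,\mathbf 1_{\{y_j=0\}}|(Ey)_j|.$$

Hence $\mathbb E_L\|Wy\|_1\ge\mathbb E_L\|\Omega y\|_1+c\,\varepsilon$ for some $c>0$ and all large $L$.

As in the upper bound above, $s\Omega^{-1}$ is admissible for some $s=1+O(\varepsilon^2)$. Its empirical cost is $\mathbb E_L\|\Omega y\|_1+O(\varepsilon^2)$, which is smaller than that of $W^{-1}$ for large $L$. This contradicts minimality. ■
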